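# Une intersection non triviale de deux sous-systèmes d'un système plat de dimension différentielle 1 est d'excès 0, 1, 2 ou 4

Claude

*Autonomous unpublished manuscript*

# A nontrivial intersection of two subsystems of a flat system of differential dimension 1 has excess 0, 1, 2 or 4

**Abstract.** Near a generic point, two subsystems of an analytic flat system of differential dimension 1 are given by scalar nonlinear differential operators, of orders $a$ and $b$, which may depend on time. If their intersection is nontrivial, its order exceeds the value given by the linear theory by 0, 1, 2 or 4. Hence two such operators with a local analytic common left multiple have one of order at most $a+b+4$. All four values occur. In differential dimension 2 the excess is unbounded.

**Résumé.** Au voisinage d'un point générique, l'ordre d'une intersection non triviale de deux sous-systèmes d'un système plat analytique de dimension différentielle 1 dépasse de 0, 1, 2 ou 4 la valeur donnée par la théorie linéaire. Ces quatre valeurs sont atteintes. En dimension différentielle 2, l'excès n'est pas borné.

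## Version française abrégée

Soient $A$ et $B$ deux opérateurs différentiels ordinaires scalaires et analytiques, d'ordres $a$ et $b$, et soit $c$ l'ordre de leur plus grand facteur commun à droite. S'ils ont localement un multiple commun à gauche, d'ordre minimal $n$, alors $n-a-b+c$ vaut 0, 1, 2 ou 4 (th. 2).

On ramène la question à l'étude d'une courbe dans une algèbre de Lie de dimension finie, dont les premiers espaces osculateurs sont des sous-algèbres (lem. 5 et 6). Si l'excès dépasse 2, cette algèbre n'est pas résoluble. Une graduation borne alors le nombre de ces sous-algèbres par un nombre de Coxeter (lem. 7), et un calcul de symboles impose une représentation de dimension 7 (lem. 8). L'excès vaut alors 4.

## Introduction

A subsystem of differential dimension 1 of a flat system is flat. This follows from Charlet *et al.* [2] and, for rational functions, from Ritt's version of Lüroth's theorem [13]. Ollivier and Sadik [10] took up the same question in differential dimension 2. We ask how *two* subsystems of a flat system can meet.

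In differential dimension 1, a subsystem is given by a nonlinear differential operator, and an intersection by a least common left multiple for composition. Two linear operators of orders $a$ and $b$ always have a common left multiple of order at most $a+b$ (Ore [12]). Two nonlinear operators may have none. We show, for analytic operators and locally, that *if there is one, there is one of order at most $a+b+4$*. The constant 4 is optimal and comes from the exceptional Lie algebra $G_2$.

The decomposition of a given nonlinear operator has been studied by Tsarev [17] and by Gao and Zhang [5], and its link with pseudosymmetries by Sokolov [16]. The closest work is that of Drinfeld and Sokolov [4] and of Igonin [6], who describe Miura type transformations by homogeneous spaces. Igonin uses a chain of subalgebras to bound their order over a given evolution equation: by 3 for the Korteweg–de Vries equation, and by 5 for an equation of Harry Dym type. Here neither an evolution equation nor a Lie algebra is given in advance. We know of no earlier bound for common multiples, even when $a=b=1$.

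## 1. Subsystems and their intersections

All functions are complex analytic. We work near generic points, and shrink open sets without further notice. The *trivial system* $T^1$ has coordinates $t,z,z',\dots$ and derivation $\delta=\partial_t+\sum z^{(k+1)}\partial_{z^{(k)}}$. A flat system of differential dimension 1 over the time line is locally isomorphic to it.

An *operator of order* $a\ge0$ is a function $A(t,z,\dots,z^{(a)})$ with $\partial A/\partial z^{(a)}\ne0$. The functions of $t,A,A',\dots$ form a subsystem $\langle A\rangle$. Those that depend on $z$ or its derivatives are the compositions $R\circ A$, and orders add under composition. By the result recalled above, every subsystem other than the time line is locally of this form.

Let $\mathcal A$ be the distribution that annihilates $t,A,A',\dots$. It has rank $a$. For a second operator $B$ of order $b$, on the same connected open set, define $\mathcal B$ likewise. Put $c=\operatorname{rank}(\mathcal A\cap\mathcal B)$. This is the order of the greatest common right factor of $A$ and $B$.

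**Definition 1.** — *A* common left multiple *of $A$ and $B$ is an operator $P=R\circ A=S\circ B$, defined on some nonempty open set. If one exists, the intersection of $\langle A\rangle$ and $\langle B\rangle$ is* nontrivial. *Its* order *is then the least order $n$ of such a $P$, and its* excess *is $e=n-(a+b-c)$.*

Since $\mathcal A+\mathcal B$ annihilates $t,P,P',\dots$, we have $e\ge0$. For linear operators, $e=0$.

**Theorem 2.** — *If two analytic operators have a common left multiple, then $e\in\{0,1,2,4\}$. Each of these values occurs with $a=b=1$.*

**Corollary 3.** — *The operators $A$ and $B$ have a common left multiple if and only if the projections of $\mathcal A$ and $\mathcal B$ to the jets of order $a+b+4$ generate, under Lie brackets, a distribution of generic rank at most $a+b+4$.*

Indeed, for $k\ge\max(a,b)$ both distributions project to the jets of order $k$. Their common first integrals there, other than functions of $t$, are the common left multiples of order at most $k$. By this description, complexification does not change $n$. So both statements also hold in the real analytic category.

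## 2. Osculating subalgebras and grading

If $g$ depends on $t$, we write $g_j=\partial_t^jg$. The conditions on $g$ in the next definition are those of static feedback linearization [7]; compare [6, Theorem 1].

**Definition 4.** — *A* flat curve *on a manifold $F$ of dimension $n$ is a time-dependent vector field $g$ such that $g_0,\dots,g_{n-1}$ is a frame and each distribution $G_d=\operatorname{span}(g_0,\dots,g_{d-1})$ is involutive. A time-independent foliation is* invariant *if every $g(t)$ preserves it. A* pair *is a flat curve with two invariant foliations $\mathcal A,\mathcal B$ whose sum is bracket generating. Its* excess *is the corank of $\mathcal A+\mathcal B$.*

We denote by $F_A,F_B$ the local leaf spaces, and by $\mathfrak g$ the Lie algebra generated by the fields $g(t)$. It is transitive on $F$.

Let $E$ be the leaf space of an invariant foliation, and let $d=\dim E$. If the projection of some $g_j$ to $E$ depends on the previous ones, differentiation in $t$ shows that all later ones do too. Hence $g_0,\dots,g_{d-1}$ project to a frame, and $g$ projects to a flat curve. In particular:

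(1) *If a field of $\mathfrak g$ is tangent to $G_d$, its coefficients on $g_0,\dots,g_{d-1}$ are pulled back from $E$. It vanishes if its projection to $E$ does.*

**Lemma 5.** — a) *Two operators with excess $e>0$ give a pair with excess $e$.*

b) *For a pair of least dimension among those with excess $e>0$, we have $\mathcal A\cap\mathcal B=0$. Moreover $\mathfrak g$ is finite dimensional and acts faithfully on $F_A$ and on $F_B$.*

*Proof.* — a) Let $P=R\circ A=S\circ B$ have least order $n$. Since $e>0$, we have $n>\max(a,b)$. Let $F$ be the manifold of solutions of $P=u_0$, with $u_0$ a constant. For each $t$, the functions $z,\dots,z^{(n-1)}$ are coordinates on $F$.

The operators $A$ and $B$ define submersions from $F$ to the solution manifolds of $R=u_0$ and $S=u_0$, with fibres tangent to $\mathcal A$ and $\mathcal B$. A nonconstant common first integral of these foliations would be a common left multiple of order less than $n$. So $\mathcal A+\mathcal B$ is bracket generating, and its corank is $e$.

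Put $g=(\partial P/\partial z^{(n)})^{-1}\partial_{z^{(n-1)}}$. By the chain rule, $g$ projects to the fields defined in the same way from $R$ and $S$. Thus both foliations are invariant. Differentiating in $t$ the relations $gz^{(i)}=0$, $i<n-1$, we get
$$g_jz^{(i)}=0\quad(i+j<n-1),\qquad g_jz^{(i)}\ne0\quad(i+j=n-1).\tag{2}$$
So $G_d$ is the common kernel of $dz,\dots,dz^{(n-1-d)}$, and $g$ is a flat curve.

b) The quotient by $\mathcal A\cap\mathcal B$ has the same excess, so $\mathcal A\cap\mathcal B=0$. Now let $\mathcal A_0\subset\mathcal A$ be an invariant foliation with $\mathcal A_0+\mathcal B$ involutive. The same remark, applied to $(\mathcal A,\mathcal A_0+\mathcal B)$, gives $\mathcal A_0=0$. The orbits of the kernel of the action on $F_A$ form such a foliation, so this action is faithful. The same holds for $F_B$.

For finiteness we use the Segre chain argument of CR geometry [1]. Choose coordinates $y_j$ on $F_A$ such that the first ones restrict to coordinates on the leaves of $\mathcal B$. Let $(Y_i)$ be the dual frame of $\mathcal B$. For $\zeta\in\mathfrak g$,
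$$[\zeta,Y_i]=-\sum_lY_i(\zeta y_l)\,Y_l.$$
By induction, $\zeta(Y^Iy_j)$ is a linear combination of derivatives of order at most $|I|$ of the functions $\zeta y_l$ on $F_A$, with coefficients polynomial in the $Y^Jy$. So the common kernel $\mathcal A_0\subset\mathcal A$ of all the $d(Y^Iy_j)$ is invariant. The $Y_i$ also preserve it, hence $\mathcal A_0=0$.

Finitely many $Y^Iy_j$ therefore give coordinates on $F$, and $\zeta$ is obtained from its projection to $F_A$ by a linear differential operator. The same holds for $F_B$. Let $k$ bound the orders of these two operators. If $\zeta$ vanishes to order $l+k$ at a point, it vanishes to order $l$ along both leaves through that point. By Chow's theorem, chains of a bounded number of leaves fill an open set. Hence $\zeta$ is determined by a jet of fixed order at one point. ∎

From now on we fix a pair as in b). We put $p=\dim F_A$ and $q=\dim F_B$, with $q\le p$. Neither foliation is zero, and
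$$q=\operatorname{rank}\mathcal A+e\ge e+1.\tag{3}$$
*In the rest of this section we assume $q\ge4$, and we put $r=q-1$.*

Let $K$ be the algebraically closed field of convergent Puiseux series in $t$, and regard $g$ as an element of $\mathfrak g_K=\mathfrak g\otimes K$. A $K$-subspace is *constant* if it is stable under differentiation. It is then defined over $\mathbf C$. In particular, a constant subalgebra that contains $g$ is all of $\mathfrak g_K$, and the same is true in every quotient of $\mathfrak g$. This has the following consequence.

(4) *If $\mathfrak g$ is solvable and not nilpotent, then $[g_0,g_1]\ne0$.*

Indeed, a maximal subalgebra containing a Cartan subalgebra is not an ideal, and has codimension one by Lie's theorem. So $\mathfrak g$ maps onto the nonabelian algebra of dimension 2. In that quotient, $[g_0,g_1]=0$ would make $Kg$ a constant subalgebra.

The *osculating spaces* are $\mathfrak n_j=Kg_0+\dots+Kg_j$, with $\mathfrak n_j=0$ for $j<0$.

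**Lemma 6.** — a) *Every element of $\mathfrak g_K$ tangent to $G_q$ lies in $\mathfrak n_r$. The spaces $\mathfrak n_0,\dots,\mathfrak n_r$ are subalgebras.*

b) *One of the following holds.*

(I) *$[g_i,g_j]\in\mathfrak n_{i+j-r}$ whenever $i+j\le2r$.*

(II) *$\mathfrak g$ has a nilpotent ideal $\mathfrak m$ of codimension one. After multiplying $g$ by a function of $t$, we have $g_1\in\mathfrak m_K$, $[g_0,g_1]=g_1$ and $[g_1,g_2]=0$.*

*Proof.* — a) By (1), the coefficients of such an element are constant on the leaves of both foliations. So they depend only on $t$. Apply this to the brackets $[g_i,g_j]$, using the involutivity of the $G_d$.

b) By the Leibniz rule, a bracket $[g_i,g_j]$ with $i+j=l$ is a linear combination of the derivatives of order $l-2k-1$ of the $[g_k,g_{k+1}]$, where $2k+1\le l$. So (I) holds as soon as it holds for $i,j\le r$. Suppose it fails.

Let $D$ be the least value of $i+j-k$ such that $g_k$ occurs in $[g_i,g_j]$, with $i,j\le r$. Then $D\ge0$ and $M=r-D\ge1$. Put $x_i=g_{i+D}$ for $-D\le i\le M$. We have
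$$[x_i,x_j]=\gamma_{ij}x_{i+j}+\text{terms of lower index},$$
where $\gamma_{ij}=0$ if $i+j$ is out of range. The $\gamma_{ij}$ are the structure constants of a nonabelian graded Lie algebra. By a), they vanish when $i,j>0$. Differentiation gives
$$\gamma_{ij}=\gamma_{i+1,j}+\gamma_{i,j+1}\qquad(-D\le i,j<M).\tag{5}$$

Let $-s\le0$ be the largest $i$ such that $\gamma_{ij}\ne0$ for some $j>i$. By (5), $\gamma_{-s,j}$ has the same value $\gamma\ne0$ for all $j>-s$. If $s>0$, the graded Jacobi identity for $x_{-s},x_0,x_1$ reads $\gamma^2=0$. Hence $s=0$.

The eigenvalues of $\operatorname{ad}x_0$ on $\mathfrak n_r$ are the $\mu_j=\gamma_{0j}$. We have $\mu_0=0$, and $\mu_j=\gamma$ for $j>0$. We claim that $\mu_j=0$ for $j<0$. For such $j$, (5) and the Jacobi identity give
$$\gamma_{1j}=\mu_j-\mu_{j+1},\qquad\gamma_{1j}(\mu_{j+1}-\mu_j-\gamma)=0.$$
So the $\mu_j/\gamma$, $j\le0$, form a nondecreasing sequence of integers ending at 0.

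- If $D\ge2$, summing (5) with $i=-1$ gives $\mu_{-D}+\dots+\mu_{-2}=\gamma_{-1,-D}-\gamma_{-1,-1}=0$. The claim follows.
- If $D=1$, then $M\ge2$. The Jacobi identity for $x_{-1},x_1,x_2$ gives $\gamma_{-1,1}\gamma=0$, so $\mu_{-1}=0$.

Let $\mathfrak g^\chi\subset\mathfrak g_K$ be the generalized eigenspaces of $\operatorname{ad}x_0$. By the claim,
$$x_0'=x_1\in\mathfrak n_D+\mathfrak g^\gamma\subset\mathfrak g^0+\mathfrak g^\gamma.$$
Differentiating $(\operatorname{ad}x_0-\chi)^Ny=0$ then shows that $(\mathfrak g^\chi)'\subset\mathfrak g^\chi+\mathfrak g^{\chi+\gamma}$. So the nilpotent subalgebra $\mathfrak m_K=\bigoplus_{j\ge1}\mathfrak g^{j\gamma}$ is constant. The subalgebra $\mathfrak n_D+\mathfrak m_K$ is constant too, hence equal to $\mathfrak g_K$, and $\mathfrak m$ is an ideal.

The derived algebra of $\mathfrak n_D$ lies in the span of the $x_i$ with $i<0$, which is nilpotent. Thus $\mathfrak g$ is solvable, and it is not nilpotent since $\gamma\ne0$. But $[g_0,g_1]=0$ if $D\ge2$, and also if $D=1$ because $\mu_{-1}=0$. By (4), $D=0$, and $\mathfrak m$ has codimension one.

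Rescale $g$ so that its class modulo $\mathfrak m$ is constant. This changes neither $\mathfrak g$ nor the $\mathfrak n_j$. By Lie's theorem the eigenvalues of $\operatorname{ad}g$ are then constant, and we may take $\gamma=1$. Now $g_1,\dots,g_r$ span $\mathfrak n_r\cap\mathfrak m_K$, on which $\operatorname{ad}g$ has the single eigenvalue 1. Since 2 is not an eigenvalue there, this subalgebra is abelian. Since $\mathfrak n_1$ is a subalgebra, $[g_0,g_1]=g_1$. ∎

The next lemma chooses an optimal filtration, in the manner of Kempf [8]. The condition imposed on derivatives is Griffiths transversality, as in Simpson [15]. We keep the notations $g$ and $\mathfrak n_j$ in quotients of $\mathfrak g$.

**Lemma 7.** — *Assume* (I), *and let $\mathfrak s$ be a simple quotient of $\mathfrak g$. There is $\lambda\in\mathfrak s_K$, with $\operatorname{ad}\lambda$ diagonalizable with real eigenvalues, such that $g\in\mathfrak s_{\le-r}$ and $\lambda'\in\mathfrak s_{\le1}$. Here $\mathfrak s_{\le\nu}$ is the sum of the eigenspaces with eigenvalue at most $\nu$.*

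*Proof.* — Give $g_j$ the weight $j-r$. Let $\mathcal P_\nu$ be the space of time-dependent functions on $F_B$ killed by every product of $g_0,\dots,g_{r-1}$ of total weight less than $-\nu$. The empty product is allowed, so $\mathcal P_\nu=0$ for $\nu<0$.

The inclusion $g_j\mathcal P_\nu\subset\mathcal P_{\nu+j-r}$ holds for $j<r$ by definition. It holds for $j=r$ because $[g_r,g_i]\in\mathfrak n_i$. Since $[\partial_t,g_j]=g_{j+1}$, we deduce $\partial_t\mathcal P_\nu\subset\mathcal P_{\nu+1}$, and then the inclusion for all $j$.

By the Frobenius theorem, some $\beta\in\mathcal P_0$ has $g_r\beta\ne0$. As in (2), the functions $\partial_t^i\beta\in\mathcal P_i$, $0\le i\le r$, are coordinates on $F_B$. A Lie monomial in the $g_j$ of weight less than $-r$ kills them all, so it is zero by faithfulness.

The weights of Lie monomials thus define a finite filtration $\Phi$ of $\mathfrak s_K$ such that
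$$[\Phi_\nu,\Phi_{\nu'}]\subset\Phi_{\nu+\nu'},\qquad(\Phi_\nu)'\subset\Phi_{\nu+1},\qquad g\in\Phi_{-r}.\tag{6}$$

Consider all filtrations satisfying (6) that are given by a basis $(s_i)$ of $\mathfrak s_K$ and real degrees $d_i$. The Killing form is nondegenerate, and vanishes on $(s_i,s_j)$ when $d_i+d_j<0$. Hence $\sum d_i\ge0$. For a given basis, (6) is a system of inequalities of the forms
$$d_k\le d_i+d_j,\qquad d_k\le d_i+1,\qquad d_k\le-r.$$
There are only finitely many such systems, so $\sum d_i$ attains its minimum. Take $\Phi$ minimal.

Then $\operatorname{gr}\Phi$ is semisimple. Otherwise, let $\mathfrak a$ be the last nonzero term of the derived series of its radical. It is an abelian ideal stable under all derivations. In particular it is graded, and stable under the $K$-linear derivation of degree one induced by $d/dt$. In a basis adapted to $\mathfrak a$, lower the degrees of the vectors that represent $\mathfrak a$ by a small $\varepsilon>0$. These properties of $\mathfrak a$ preserve the inequalities that were equalities, and the strict ones persist. This contradicts minimality.

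The grading derivation of $\operatorname{gr}\Phi$ is therefore inner, given by an element of degree zero. Lift that element to $\lambda\in\Phi_0$. Then $\operatorname{ad}\lambda$ acts by $\nu$ in degree $\nu$, so it is diagonalizable and $\Phi_\nu=\mathfrak s_{\le\nu}$. ∎

We now use two classical tables (see [11, Chap. 6] for maximal subalgebras). Here $m(\mathfrak s)$ is the least codimension of a proper subalgebra. The Coxeter number is $h$, so the highest root has height $h-1$.

| $\mathfrak s$ | $A_l$ | $B_l,C_l$ $(l\ge2)$ | $D_l$ $(l\ge4)$ | $G_2$ | $F_4$ | $E_6$ | $E_7$ | $E_8$ |
|---|---|---|---|---|---|---|---|---|
| $m(\mathfrak s)$ | $l$ | $2l-1$ | $2l-2$ | 5 | 15 | 16 | 27 | 57 |
| $h$ | $l+1$ | $2l$ | $2l-2$ | 6 | 12 | 12 | 18 | 30 |

In $G_2$ and $B_3$, the subalgebras of codimension 5 are maximal parabolic.

**Lemma 8.** — *Under the hypotheses of lem. 7, $q=5$ and $\mathfrak s$ has type $G_2$ or $B_3$. In a suitable $K$-basis of the representation of dimension 7, the matrices $g_0,\dots,g_4$ are strictly triangular, and $g_5$ is triangular with distinct eigenvalues. Moreover $[g_4,g_5]\notin\mathfrak n_5$.*

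*Proof.* — *Step 1: the Coxeter number.* Let $V$ be an irreducible representation of $\mathfrak s$, with scalars extended to $K$. Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $\lambda$ on $V$. Differentiating $\lambda v=\nu v$ gives $(\lambda-\nu)v'=-\lambda'v$. Hence $(V_{\le\nu})'\subset V_{\le\nu+1}$, and the induced map of degree one is minus the component of degree one of $\lambda'$.

No proper nonzero subspace is both constant and stable under $g$. So $\lambda_{i+1}-\lambda_i\le1$ for all $i$.

Choose simple roots with $\alpha(\lambda)\ge0$. The previous remark, applied to the representation whose lowest weight is minus the fundamental weight of $\alpha$, gives $\alpha(\lambda)\le1$. Since $0\ne g\in\mathfrak s_{\le-r}$, we get $r\le h-1$. On the other hand, a Levi subalgebra of $\mathfrak g$ contains a copy of $\mathfrak s$, which acts faithfully on $F_B$. Thus
$$m(\mathfrak s)\le q\le h.$$
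This excludes $F_4,E_6,E_7,E_8$, and leaves $q\in\{h-1,h\}$.

*Step 2: the form of $g$.* Take for $V$ the standard representation, of dimension 7 for $G_2$. We treat $B_2$ as $C_2$. For $v\in V$ and $w\in V^*$, let $k$ be the order of vanishing of $\langle w(s),v(t)\rangle$ along $s=t$. Then $v_0,\dots,v_k$ are independent, and so are $w_0,\dots,w_k$. In the orthogonal cases we identify $V^*$ with $V$ and take $w=v$. We claim that $g$ has one of three forms:

- (α) $g=v\otimes w$, with $k\le q$, and with $v_0,\dots,v_3$ and $w_0,\dots,w_3$ independent;
- (β) $g=c_1v_1\otimes w+c_2v\otimes w_1+c_0v\otimes w$, with $c_1c_2\ne0$ and $k\in\{q,q+1\}$;
- (γ) $g=v\wedge(c_1v_1+c_2v_2)$, with $c_2\ne0$ and $k=q+1$ even.

In types $A$ and $C$, we have $4\le N=h\le q+1$. Suppose $g=v\otimes w$ has rank one. By irreducibility, the derivatives of $v$ span $V$, and those of $w$ span $V^*$. So $k\le N-1$, which gives (α).

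If the rank is at least two, then $\lambda_N-\lambda_2\ge r$ and $\lambda_{N-1}-\lambda_1\ge r$. This forces $N=q+1$ and $\lambda_{i+1}-\lambda_i=1$ for all $i$. By irreducibility, differentiation maps each graded line onto the next. Taking $v$ and $w$ of lowest degree gives (β), with $k=q$.

In types $B,D,G_2$ with $q=h$, all simple roots have degree one and $g$ is a lowest root vector. The element $\lambda'$ has a nonzero component on each simple root vector, for otherwise the lowest weight line of a fundamental representation would be constant. So its component of degree one is principal nilpotent. For a lowest weight vector $v$, it follows that $k=h=q$ and that $g$ is a multiple of $v\wedge v_1$. This is (β).

There remain types $B$ and $G_2$ with $N=2l+1$, $q=2l-1$ and $l\ge3$. Take a basis $(u_i)$ of eigenvectors in which the quadratic form is antidiagonal. Put $\varepsilon_i=1-(\lambda_{i+1}-\lambda_i)\ge0$. Since $\lambda_{l+1}=0$ and $g\in\Lambda^2V$ has degree at most $2-2l$, we have
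$$\varepsilon_1+2(\varepsilon_2+\dots+\varepsilon_l)\le1,\qquad g\in u_1\wedge\operatorname{span}(u_2,u_3).$$
Let $U_i=\operatorname{span}(u_1,\dots,u_i)$. For $i<l$ we get $\lambda_{i+2}-\lambda_i>1$, hence $U_i'\subset U_{i+1}$, unless $i=1$ and $\varepsilon_1=1$. In that case $\lambda_1=\lambda_2$ and $g$ is a multiple of $u_1\wedge u_2$. We then choose $u_1$ in the kernel of the map $U_2\to U_3/U_2$ induced by differentiation.

For $i\le l$, the space $U_i$ is isotropic and killed by $g$, so it is not constant. Hence $U_i=\operatorname{span}(v_0,\dots,v_{i-1})$ with $v=u_1$, and $k>2l-2$. By symmetry $k$ is even. The span of all derivatives of $v$ contains the image of $g$, so it is $V$. Therefore $k=2l=q+1$, and we have (β) or (γ).

*Step 3: symbols.* Say that $\sum_{i+j\le l}c_{ij}v_i\otimes w_j$ has order at most $l$, with symbol $\sum_{i+j=l}c_{ij}\xi^i\eta^j$ in that order. All orders used below lie in the range where the $v_i$ are independent and the $w_j$ are independent, so symbols are well defined. If $g$ has order $\rho$ and symbol $\sigma$, then $g_j$ has symbol $(\xi+\eta)^j\sigma$.

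Write $[g(t-\tau/2),g(t+\tau/2)]=\sum\Theta_i\tau^i$. Expanding the matrix product shows that $\Theta_i$ has order at most $i-k+2\rho$. For odd $i$, its symbol in that order is, up to a nonzero factor, the coefficient of $\tau^i$ in
$$\exp\!\big(\tau(\eta-\xi)/2\big)\;\sigma(\xi,-\partial_\tau)\,\sigma(\partial_\tau,\eta)\,\tau^k.\tag{7}$$
By (I), $\Theta_i\in\mathfrak n_{i-r}$ for $i\le2r$, and in particular for $i\le q+2$. For these $i$ the symbol must be a scalar multiple of $(\xi+\eta)^{i-k+\rho}\sigma$. It must vanish if the exponent is negative.

In case (α), let $i$ be the odd one of $k+1$ and $k+2$. The symbol is a nonzero multiple of $(\eta-\xi)^{i-k}$, which is impossible.

In case (γ), $\sigma$ is a multiple of $\eta^2-\xi^2$. The coefficient of $\tau^{k-3}$ is a nonzero multiple of $\eta-\xi$, whereas it should vanish.

In case (β), the exponential in (7) multiplies
$$-c_1c_2k(k-1)\tau^{k-2}+k(c_1^2\xi-c_2^2\eta)\tau^{k-1}+c_1c_2\xi\eta\,\tau^k.$$
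The first term forces $k$ to be even. The coefficient of $\tau^{k-1}$ in (7) is
$$kc_1\Big(c_1+\tfrac{k-1}2c_2\Big)\xi-kc_2\Big(c_2+\tfrac{k-1}2c_1\Big)\eta.$$
It is proportional to $\sigma=c_1\xi+c_2\eta$ only if $c_2=-c_1$. At $\xi=1$, $\eta=-1$, expression (7) then becomes
$$c_1^2\exp(-\tau)\big(k(k-1)\tau^{k-2}+2k\tau^{k-1}+\tau^k\big).$$
Its coefficient of $\tau^{k+1}$ must vanish, and equals $-c_1^2(k-1)(k-6)/6$. Hence $k=6$.

The coefficient of $\tau^9$ is then $c_1^2/12\ne0$, so $\Theta_9\notin\mathfrak n_5$. By (I), this excludes $q=6$. Thus $q=5$ and $k=q+1$, which occurs only in types $B_3$ and $G_2$. By (I) and the Leibniz rule, $\Theta_9$ is a multiple of $[g_4,g_5]$ modulo $\mathfrak n_5$. So $[g_4,g_5]\notin\mathfrak n_5$.

Finally, $g_j$ maps $v_i$ into $\operatorname{span}(v_0,\dots,v_{i+j-5})$. The diagonal entries of $g_5$ are proportional to the coefficients of $(\xi+\eta)^5(\xi-\eta)$ taken with alternating signs, namely $-1,4,-5,0,5,-4,1$. ∎

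## 3. Application of the lemmas

We prove th. 2. Suppose that $e\ge3$, and take a pair of least dimension with excess $e$. By (3), $q\ge4$, so lem. 6, 7 and 8 apply. We must show that $e=4$.

At a generic point of $F$, let $\mathfrak h$ be the isotropy subalgebra, and let $\mathfrak p_A,\mathfrak p_B\supset\mathfrak h$ be the stabilizers of the two leaves. They generate $\mathfrak g$, since $\mathcal A+\mathcal B$ is bracket generating. By faithfulness, neither contains a nonzero ideal of $\mathfrak g$. There are two cases.

**i) The algebra $\mathfrak g$ is solvable.** In case (I), $[g_0,g_1]=0$, so $\mathfrak g$ is nilpotent by (4). We then put $\mathfrak m=\mathfrak g$ and $f=g$. In case (II) we put $f=g_1$. In both cases $[f_0,f_1]=0$. Let $\mathfrak k=[\mathfrak m,\mathfrak m]$.

The values of $f$ span $\mathfrak m/\mathfrak k$, and $\mathfrak g$ acts on this space by scalars. This is clear in case (I). In case (II), the action of $g(t)$ on $\mathfrak m/\mathfrak k$ does not depend on $t$ and fixes every value of $f$. These values and one $g(t_0)$ therefore span a subalgebra of $\mathfrak g/\mathfrak k$. It contains every $g(t)$, so it is all of $\mathfrak g/\mathfrak k$.

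Consequently every subspace containing $\mathfrak k$ is a subalgebra, and those contained in $\mathfrak m$ are ideals. In particular
$$\mathfrak g=\mathfrak p_A+\mathfrak p_B+\mathfrak k.\tag{8}$$

Let $d$ be the codimension of $\mathfrak h+\mathfrak k$, which is the dimension of the space of $\mathfrak k$-orbits. The brackets of $f_0,\dots,f_{d-2}$ lie in $\mathfrak k_K$ and are tangent to $G_d$. By (1) they vanish.

By (8), for $\mathfrak p=\mathfrak p_A$ or $\mathfrak p=\mathfrak p_B$, the space $\mathfrak p+\mathfrak k$ has codimension at most $d/2$. So the ideal $\mathfrak i=(\mathfrak p\cap\mathfrak m)+\mathfrak k$ has codimension $l\le d/2$ in $\mathfrak m$. Since $l\le\max(1,d-2)$, the elements $f_0,\dots,f_l$ commute.

The elements $f_0,\dots,f_{l-1}$ form a basis of $(\mathfrak m/\mathfrak i)_K$, so some $\zeta=f_l-\sum_{j<l}c_jf_j$ lies in $\mathfrak i_K$. It commutes with this basis, hence it is central in $(\mathfrak m/[\mathfrak i,\mathfrak i])_K$. In that algebra, the centre and $f_0,\dots,f_{l-1}$ span a constant abelian subalgebra containing $f$. The values of $f$ generate the nilpotent algebra $\mathfrak m$, so this subalgebra is everything. Thus $\mathfrak k=[\mathfrak i,\mathfrak i]$.

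Now $\mathfrak i=(\mathfrak p\cap\mathfrak m)+[\mathfrak i,\mathfrak i]$ and $\mathfrak i$ is nilpotent, so $\mathfrak i\subset\mathfrak p$. Hence $\mathfrak i=0$ and $\mathfrak k=0$. Then (8) gives $e=0$, a contradiction.

**ii) The algebra $\mathfrak g$ has a simple quotient $\mathfrak s$.** We are in case (I), and lem. 8 gives $q=5$. Regard $\mathfrak s$ as a factor of a Levi subalgebra. Since $m(\mathfrak s)=5$, it is transitive on $F_B$, with maximal parabolic isotropy. So every nonzero ideal of $\mathfrak g$ is transitive on $F_B$.

Suppose $\mathfrak g\ne\mathfrak s$, and take a minimal ideal in the kernel of $\mathfrak g\to\mathfrak s$. Either it is another simple factor of the Levi subalgebra, or it is abelian and then has dimension 5. In both cases it commutes with $\mathfrak s$, which has no nontrivial representation of dimension 5. A field commuting with a transitive algebra is determined by its value at one point. So $\dim\mathfrak s\le5$, which is absurd. Hence $\mathfrak g=\mathfrak s$, and $\mathfrak p_B$ is parabolic.

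The bracket $[g_4,g_5]$ is strictly triangular and tangent to $G_6$. By lem. 8 and lem. 6 a), it is not tangent to $G_5$. So at a generic time and a generic point $x$, it spans $G_6$ together with $g_0,\dots,g_4$. Therefore some field
$$\zeta=g_5+(\text{a strictly triangular element}),$$
tangent to $G_6$, vanishes at $x$.

The element $\zeta$ is regular semisimple and lies in the parabolic subalgebra $\mathfrak p_B$, which thus contains its centralizer. So $\operatorname{ad}\zeta$ is invertible on $\mathfrak g/\mathfrak p_B$. Since $\mathcal A_x$ injects into this space, the linear part of $\zeta$ at $x$ is invertible on $\mathcal A_x$. The image of this linear part lies in $G_6(x)$, so $\mathcal A_x\subset G_6(x)$.

But $G_6$ projects to $F_A$ with rank $\min(6,p)\ge5$. Hence $\operatorname{rank}\mathcal A=1$, and (3) gives $e=4$. The next example supplies the values 1, 2 and 4 and completes the proof. ∎

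*Example 9.* — For $k\in\{1,2,3\}$, define two operators of order one by
$$A+B=z,\qquad A^2-kAB+kB^2=z'.$$
These relations come from the Miura maps of types $A_2,B_2,G_2$ [3], with the quadratic invariant set to zero. For $k=1$, a common left multiple is
$$A''-3AA'+A^3=-(B''-3BB'+B^3).$$
We compute $n$ by the method of characteristic Lie algebras [9, 14].

Let $X$ span $\mathcal A$ with $XB=1$, and let $Y$ span $\mathcal B$ with $YA=1$. Then $[\delta,X]=-\phi X$ and $[\delta,Y]=-\psi Y$, where $\phi=2kB-kA$ and $\psi=2A-kB$. Put $W_j=(\operatorname{ad}Y)^jX$. For $j\ge1$, $W_j$ kills $t,A,B$, and induction gives
$$[\delta,W_j]=-(\phi+j\psi)W_j+j(k+1-j)W_{j-1},$$
with an additional term $-kY$ when $j=1$. Likewise $[\delta,[X,W_1]]=-(2\phi+\psi)[X,W_1]$.

A field $W$ that kills $t$ and $z$, with $[\delta,W]$ a multiple of $W$, is zero. So $W_{k+1}=0$ and $[X,W_1]=0$. These are the Serre relations of $A_2,B_2,G_2$. The Lie algebra generated by $X$ and $Y$ therefore has dimension at most $3,4,6$ respectively, and $n$ is at most this number.

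The fields $Y,W_0,\dots,W_k$ are independent at a generic point. Otherwise, let $W_j$ be the first that depends on the previous ones, and let $\theta$ be its coefficient on $W_{j-1}$. Bracketing with $\delta$ gives
$$\delta\theta+\psi\theta=j(k+1-j)\ne0.$$
Comparing orders shows that $\theta=\theta(t,z)$. For fixed $z$, the function $z'$ has degree two in $A$ and $\psi$ has degree one. So $\partial_z\theta=0$ and then $\theta=0$, a contradiction.

Hence $n\ge k+2$. As $c=0$, we get $e=1$ for $k=1$ and $e=2$ for $k=2$. For $k=3$ we get $e\in\{3,4\}$, hence $e=4$.

*Example 10.* — A positive excess can make the Jordan–Hölder property fail. Define $A$ by $z'=A^2+z/A$, and put $B=z/A$ and $C=(1-A')/A$. Then $B'=A+CB$, and
$$P=C'+C^2=(B''-1)/B.$$
So $P$ is a composition of three operators of order one, and also of two operators of orders one and two.

This factor of order two is not a composition of two operators of order one. If it were, its linearization $B^{-1}(\delta^2-P)$ would have a right factor $\delta-\theta(t,B,B')$, so that $\delta\theta+\theta^2=P$. The terms in $B''$, and then those in $B'$, give $\theta=B'/B+\kappa(t)/B^2$. What remains is $\kappa'/B^2+\kappa^2/B^4+1/B=0$, which is impossible.

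*Example 11.* — In the trivial system with flat outputs $z_1,z_2$, consider the flat subsystems $\langle z_1',z_2\rangle$ and $\langle z_1,(z_2/z_1^k)'\rangle$. Their annihilating distributions have rank one. They are spanned by the prolongations of $\partial_{z_1}$ and $z_1^k\partial_{z_2}$, whose brackets generate a distribution of rank $k+2$. The intersection is $\langle z_1',\,d^{k+1}z_2/dz_1^{k+1}\rangle$. With orders measured by these ranks, its excess is $k$. So every nonnegative integer is an excess in differential dimension 2.

## Conclusion

In differential dimension 1, the existence of a common subsystem of two subsystems of an analytic flat system is settled locally by a rank computation on jets of order $a+b+4$. For rational operators, the common multiple given by the Frobenius theorem is not guaranteed to be rational. We do not know whether a similar bound holds for intersections of differential subfields.
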